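# Stochastic Online Learning with Feedback Graphs: A Tight Seventh-Root Gap When the Optimal Mean Is Known

Claude

*Autonomous unpublished manuscript*

## Abstract

With an undirected feedback graph on $K$ arms, the optimal stochastic regret is asymptotically of order $c^*\log T$. Marinov, Mohri and Zimmert showed that the finite-time regret can exceed $H=c^*+1/\Delta_{\min}$ by a factor $K^{1/8}$, using instances with different optimal means and different values of $c^*$. We show that a larger factor, $K^{1/7}$, is unavoidable even when the instance is known up to an automorphism of the graph. This is tight up to logarithms. A learner given only the optimal mean can guarantee regret $\tilde O(\min\{H^{4/3},K^{1/7}H\})$, and our lower bound matches this for all $K$ and $H$. The same function gives the worst-case minimax regret over instances of bounded complexity. We also determine the rate when the optimal mean is known but the graph is not. There the largest factor is $K^{1/3}$.

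## 1 Introduction

In online learning with a feedback graph (Mannor and Shamir, 2011), a learner repeatedly selects one of $K$ arms, collects its reward, and also sees the rewards of the adjacent arms. We consider stochastic rewards and a fixed undirected graph.

Caron et al. (2012) bounded the regret in terms of clique covers. Cohen et al. (2016) and Lykouris et al. (2020) obtained bounds in terms of independent sets. Buccapatnam et al. (2014) introduced a covering linear program whose value $c^*$ gives an asymptotic lower bound. That bound is attained by the algorithms of Wu et al. (2015), Li et al. (2020) and Atsidakou et al. (2022).

The closest work to ours is that of Marinov, Mohri and Zimmert (2022a). They proved that, in finite time, the regret can exceed $c^*\log T+1/\Delta_{\min}$ by a factor $\tilde\Omega(K^{1/8})$. To our knowledge, this is the largest published separation. They also gave an algorithm with regret roughly $c^*\log T+d^*$, where $d^*$ is defined by a family of clipped programs. They asked what is possible when the graph is not given, and the finite-time rate is the subject of their open problem (Marinov et al., 2022b).

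Two other lines of work are relevant. Wagenmaker and Foster (2023) identified the cost of learning the optimal allocation as a source of lower-order terms in general decision problems. Bubeck et al. (2013) proved horizon-free regret bounds for ordinary bandits with a known optimal mean.

The $K^{1/8}$ bound comes from a conflict between easy and hard instances. We ask how much of the gap remains when the learner is told which kind it faces, and we answer this up to logarithmic factors.

- The gap can be $K^{1/7}$ for a learner that knows the instance up to an automorphism. Such a learner knows $c^*$, the optimal mean and the list of all gaps.
- One number suffices to match this bound on every undirected graph: either the optimal mean or a bound on the complexity.
- If the graph is revealed only through play, the tight factor with a known optimal mean is $K^{1/3}$.

Our algorithm uses the multiplicative updates and randomized rounding of online set cover (Alon et al., 2009; see also Gupta et al., 2021). The new difficulty is that the price of a set is hidden until the corresponding arm has itself been covered. We handle this with a two-step descent in the graph.

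## 2 Learning scenario

Let $G$ be an undirected graph on $[K]$, $K\ge2$, with all self-loops, and let $N_i$ be the neighborhood of $i$. A set *dominates* an arm $i$ if it meets $N_i$. Playing $i$ reveals the rewards of all arms in $N_i$.

Rewards are independent across arms and rounds. They are Gaussian with means $\mu\in[0,1]^K$ and variance one; another fixed variance changes only constants. We assume a unique optimal arm $i^*$, with mean $\mu^*$. We write $\Delta_i=\mu^*-\mu_i$ and $\Delta_{\min}=\min_{i\ne i^*}\Delta_i$. The regret of a sequence of plays is the sum of their gaps, and $\mathsf{Reg}(T)$ is its expectation over $T$ rounds.

The asymptotic complexity is
$$
c^*=\min_{x\ge0}\ \langle x,\Delta\rangle\quad\text{s.t.}\quad\sum_{j\in N_i}x_j\ge\Delta_i^{-2}\quad\forall i\neq i^*.\tag{LP}
$$
Our benchmark is $H=c^*+1/\Delta_{\min}\ge1$. The second term is already needed on the complete graph, where $c^*=0$.

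In the *informed* setting the learner is given $G$. In the *uninformed* setting it is given $K$, and sees $N_i$ when it plays $i$. All constants hidden by $O$ and $\Omega$ are universal.

## 3 Limits of previous bounds

**The lower bound.** Theorem 4.1 of Marinov et al. (2022a) starts from a base instance and raises one mean by one of two amounts, depending on how the algorithm explores. The two resulting instances differ both in $\mu^*$ and in the order of $c^*$. The argument therefore does not apply to a learner given either number.

**The upper bound.** The quantity $d^*$ is the maximum, over $s\le\log(1/\Delta_{\min})$, of
$$
\min_{x\ge0}\ \sum_j\max\{\Delta_j,2^{-s}\}\,x_j\quad\text{s.t.}\quad\sum_{j\in N_i}x_j\ge4^s\quad\text{whenever }\Delta_i\le2^{1-s}.
$$
It can be quadratic in $H$. Take a clique of $n$ arms with gap $n^{-1/2}$ and attach a leaf to each. Let one leaf be optimal and give the others gap $1$.

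Playing every clique arm once is feasible for (LP), so $H\le2\sqrt n$. The leaves have disjoint neighborhoods, so $s=1$ gives $d^*\ge2n$ for large $n$. Given $\mu^*$ or $H$, our algorithms have finite-time term $\tilde O(n^{9/14})$ on this instance.

## 4 Tight finite-time bounds

For $h\ge1$, define
$$
\psi(K,h)=\min\{h^{4/3},\,K^{1/7}h\},\qquad\psi_{\rm u}(K,h)=\psi(K,h)+\min\{h^2,\sqrt{Kh}\}.
$$
Their orders are as follows.

| Range of $h$ | Informed, $\psi$ | Uninformed, $\psi_{\rm u}$ |
|---|---|---|
| $[1,K^{1/3}]$ | $h^{4/3}$ | $h^2$ |
| $[K^{1/3},K^{3/7}]$ | $h^{4/3}$ | $\sqrt{Kh}$ |
| $[K^{3/7},K^{5/7}]$ | $K^{1/7}h$ | $\sqrt{Kh}$ |
| $[K^{5/7},\infty)$ | $K^{1/7}h$ | $K^{1/7}h$ |

**Theorem 4.1.** *For all $K\ge2$ and $h\ge1$ there is an instance $(G,\mu)$ on $K$ arms, with $H\le h$, with the following property. For every $T\ge h^3$ and every algorithm, which may depend on $(G,\mu,T)$, there is an automorphism $\varphi$ of $G$ such that*
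$$\mathsf{Reg}(T)=\Omega(\psi(K,h))\quad\text{on }(G,\mu\circ\varphi).$$

Taking $h=K^{3/7}$ and $T=\lceil h^3\rceil$ gives
$$\frac{\mathsf{Reg}(T)}{c^*\log T+1/\Delta_{\min}}=\Omega\!\left(\frac{K^{1/7}}{\log K}\right).$$
This improves the exponent $1/8$, against a learner with much more information.

**Theorem 4.2.** *For all $K\ge2$ and $h\ge1$ there is an instance on $K$ arms, with $H\le h$, such that for every $T\ge h^3$, every uninformed algorithm has $\mathsf{Reg}(T)=\Omega(\psi_{\rm u}(K,h))$ on some isomorphic copy of it.*

Both lower bounds are tight.

**Theorem 4.3.** *There is an algorithm that, given $G$ and $\mu^*$, satisfies on every instance and for all $T$*
$$\mathsf{Reg}(T)=O\big(\psi(K,H)\log^7(KH)\big).$$
*In the uninformed setting, given $K$ and $\mu^*$, the same bound is achievable with $\psi_{\rm u}$ in place of $\psi$.*

**Theorem 4.4.** *There is an algorithm that, given $G$, $h$ and $T\ge2$ but not $\mu^*$, satisfies on every instance with $H\le h$*
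$$\mathsf{Reg}(T)=O\big((c^*+1/h)\log T+\psi(K,h)\log^8(Kh)\big).$$

If $c^*>0$, then $c^*\ge\Delta_{\min}\ge1/h$, so the first term is $O(c^*\log T)$. For $h^3\le T\le\mathrm{poly}(Kh)$, Theorems 4.1 and 4.4 show that the minimax regret over $\{\mu:H\le h\}$, on the worst graph, is $\tilde\Theta(\psi(K,h))$.

## 5 Algorithm and regret upper bounds

We first solve a noiseless game. Fix an integer $S\ge1$. Each arm has a hidden *level* $\ell(i)\in\{0,\dots,S\}$, and $w_i=2^{-\ell(i)}$ stands for its gap. Arms of level $S$ are *targets*.

For $0\le k<S$, the *query* $(j,k)$ costs $4^kw_j$ and reveals $\min\{\ell(i),k+1\}$ for every $i\in N_j$. An arm $i$ becomes *known* when it lies in $N_j$ for a query $(j,k)$ with $k\ge\ell(i)$. In particular, targets never become known. The goal is to find a target or, if there is none, to make all arms known.

**Definition 5.1.** The levels are *$\beta$-coverable* if $\beta\ge2^S$ and, for every $t\in(0,1]$, there is a set $D_t$ that dominates all non-target arms with $w_i\le t$ and satisfies
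$$\sum_{j\in D_t,\ \ell(j)<S}w_j\le\beta t^2.$$

### 5.1 Algorithm

The procedure has a parameter $\varepsilon\in(0,1]$. A known arm with $w_j\le\varepsilon$ is called *usable*. In the informed setting, $\varepsilon=1$. In the uninformed setting, each arm is *mapped* as soon as it becomes usable, which costs $w_j$ and reveals $N_j$. Because $G$ is undirected, the learner can then list the usable neighbors of any arm.

When working at level $k$, we call $\pi_j=2^kw_j$ the *price* of $j$. The query $(j,k)$ thus costs $2^k\pi_j$.

> **Explore.** Set $\kappa=2^{-S}$, and $p^k_j=1/K$ for all $j,k$. While some arm $u$ is unknown, call Resolve$(u,0)$. Return $w$.
>
> **Open$(j,k)$.** If $(j,k)$ has already been queried, do nothing. Otherwise query it. Then, while some $i\in N_j$ is unknown, call Resolve$(i,k+1)$.
>
> **Boost$(W,\rho,k)$.** For each $j\in W$, set $q_j=p^k_j\min\{1,\rho/\pi_j\}$, add $q_j$ to $p_j^k$, and select $j$ independently with probability $\min\{1,q_j\}$. Then call Open$(j,k)$ for each selected $j$.
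>
> **Resolve$(u,k)$.** If $k=S$, halt Explore and return the target $u$. Otherwise repeat:
>
> 1. While some known arm $z$ with $\pi_z<K^{-3/7}$ has not been opened at level $k$, call Open$(z,k)$.
> 2. If $u$ is known, return.
> 3. Make a *step*, of one of two kinds.
>    - With probability $1-\kappa$, call Boost$(A,\kappa,k)$, where $A$ is the set of usable neighbors of $u$.
>    - With probability $\kappa$, make a *descent*. Let $U$ be the set of arms unknown at this moment. Set $v_0=u$ and call Open$(v_0,k)$. For $m=1,2$, let $v_m$ be an arm of least price in $N_{v_{m-1}}\cap U$ and call Open$(v_m,k)$. Finally, call Boost$(N_{v_0}\cup N_{v_1}\cup N_{v_2},1,k)$.

When Open$(j,k)$ returns, all of $N_j$ is known. Hence every price the procedure uses is available to it. A descent either halts Explore or makes $u$ known, so downward induction on $k$ shows that all calls terminate almost surely.

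Resolve$(u,k)$ is called only when $\ell(u)\ge k$, that is, when $\pi_u\le1$. We *charge* the query $(v_0,k)$ as though its price were $1$, and every other operation at its cost. A charge is then an upper bound on the cost, and the learner knows it in advance.

### 5.2 Regret bound

**Proposition 5.2.** *If the levels are $\beta$-coverable, the expected total charge for the queries of Explore is*
$$O\big((S+\log K)^3\,(\psi(K,\beta)+\beta/\varepsilon)\big).$$

Here is the idea for $\varepsilon=1$. Put $b=\beta2^{-k}$ and $r=K^{1/7}$, and aim for total price $\tilde O(rb)$ at level $k$. If the arm that covers $u$ in a good cover is known, the usual set cover update makes progress. If that arm is unknown but has price above $1/r$, we can afford to look for it at unit price.

Otherwise the descent finds an unknown arm $v_1$ of price at most $1/r$. Such arms have a cover of total price $b/r^2$, so we can afford to look for members of that cover of price at least $r^{-3}$.

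Line 1 opens all known arms cheaper than $r^{-3}$. They exist only if $b\ge r^3$, and together they cost at most $K/r^3=r^4\le rb$. This is where the exponent $1/7$ arises. Unknown arms this cheap are reached by the second move of the descent. They have a cover with so few members that no third move is needed.

To return to noisy rewards, we define the levels by comparing empirical means with a guess $\theta$ for $\mu^*$. Let $\Psi(g)$ denote $\psi(K,g)$ in the informed setting and $\psi_{\rm u}(K,g)$ in the uninformed setting.

**Lemma 5.3.** *For $g\ge2^S$ there is a procedure* Search$(\theta,S,g)$ *that always stops within $O(Kg^2\log^2(Kg))$ rounds. It returns an arm, a vector $w\in[2^{-S},1]^K$, or nothing.*

*Suppose that $\mu^*\le\theta\le3$, and put $\eta=\theta-\mu^*$ and $\delta=2^{-S}$. With probability at least $1-(Kg)^{-10}$, all of the following hold.*

- *(a) The regret of its plays is $O(\Psi(g)\log^7(Kg))$.*
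- *(b) If it returns an arm $i$, then $\theta-\mu_i\le3\delta$.*
- *(c) If $c^*\le g$ and $\eta\le\delta/2$, it returns an arm.*
- *(d) If $c^*\le g$ and $3\delta<\eta\le\Delta_{\min}$, it returns $w$ with $w_i/2<\theta-\mu_i\le3w_i$ for all $i$.*

Theorem 4.3 follows by taking $\theta=\mu^*$ and doubling $g$. For Theorem 4.4, we lower $\theta$ towards $\mu^*$: by (c), a search that finds no arm shows that $\theta$ is too high. We then estimate all gaps using (d) and verify the best arm with an allocation derived from (LP). Appendix A contains the proofs.

## 6 Regret lower bounds

**The informed setting.** Fix an integer $r\ge3$ and $0<\Delta\le1/12$. Take $r^4$ disjoint cliques of size $r^3$, called *blocks*. Attach a private *monitor* to every block arm, and join all monitors into one clique. This uses $2r^7$ vertices. Any further vertices are added to the monitor clique and given the same mean as the monitors.

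Each block has one *leader*. Set $\mu^*=1$ and assign the gaps as follows.

| Arms | Gap |
|---|---|
| the leader of one special block | $0$ |
| monitors | $\Delta/r^3$ |
| all other leaders | $\Delta/r$ |
| remaining block arms | $\Delta$ |

Any two choices of the leaders and the special block are related by an automorphism.

The following three groups of plays are together feasible for (LP):

- one monitor, $r^6/\Delta^2$ times;
- the monitor of each leader, $r^2/\Delta^2$ times;
- each leader, $1/\Delta^2$ times.

Each group costs at most $r^3/\Delta$. Hence $H\le4r^3/\Delta$.

This allocation is cheap because it uses the positions of the leaders. Finding one leader costs order $1/\Delta$, whether the learner plays inside the block or goes through its $r^3$ monitors. Moreover, finding it says nothing about the positions of the other leaders.

**Lemma 6.1.** *Choose the leaders and the special block uniformly at random. For $T\ge r^7/\Delta^2$, every algorithm has average regret at least $2^{-12}r^4/\Delta$.*

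**The uninformed setting.** Here the edges can be hidden instead. Take a clique of arms with mean $1-1/M$ that contains $a$ disjoint groups of $M$ arms. Add $a$ leaves, attaching leaf $s$ to one arm $\sigma_s$ of group $s$. One leaf has mean $1$ and the others have mean $0$.

Playing one clique arm $M^2$ times and each $\sigma_s$ once is feasible for (LP). Hence $H\le2M+a/M$.

**Lemma 6.2.** *Let $a\ge16$, and choose the attachments and the optimal leaf uniformly at random. For $T\ge aM$, every uninformed algorithm has average regret at least $a/64$.*

Appendix B proves both lemmas and deduces Theorems 4.1 and 4.2.

## 7 The role of undirected feedback

A descent relies on the fact that playing an arm observes all the arms that could cover it. Without this symmetry, the informed bound of Theorem 4.3 is false. For a directed graph, interpret the sum in (LP) as running over the arms that observe $i$.

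Take $K=m^2$ arms $(s,j)\in[m]^2$, with $m\ge4$. Let $(s,j)$ observe itself and the row $\{j\}\times[m]$. In instance $s$, arm $(s,s)$ has mean $1$, the rest of row $s$ has mean $1-m^{-1/2}$, and all other means are $0$. Playing $(s,s)$ for $m$ rounds and the rest of its row once shows that $H\le2\sqrt m$.

Each play observes arms in at most two rows. Until row $s$ is observed, the run coincides with a run in which all means are $0$. For uniform $s$, the first $\lfloor m/4\rfloor$ plays therefore miss row $s$ with probability at least $1/2$. The regret is $\Omega(m)$, which is both $\Omega(H^2)$ and $\Omega(K^{1/4}H)$.

## 8 Conclusion

A polynomial gap between finite-time and asymptotic regret persists among instances that differ only by a symmetry of the graph. For a learner given the optimal mean, the largest gap is $\tilde\Theta(K^{1/7})$ when the graph is known and $\tilde\Theta(K^{1/3})$ when it is not.

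Our lower bounds also apply to learners without side information, but our upper bounds use either $\mu^*$ or $h$. We have not optimized the logarithmic factors, and tightness refers to the worst graph for each pair $(K,h)$.

## Appendix A. Regret upper bound proofs

### A.1 Proof of Proposition 5.2

Fix $k<S$. We bound the charge for level-$k$ queries over the whole run, and write $p=p^k$. For a set $W$, let $p(W)$ and $\pi(W)$ denote the sums over $W$. The recursive calls made by Open$(\cdot,k)$ work only at higher levels, so they neither change $p$ nor make level-$k$ queries.

Put
$$b=\beta2^{-k},\qquad r=\min\{b^{1/3},K^{1/7}\}\ge1.$$
Every price is at least $2^{k-S}\ge1/b$. Call an arm *very cheap* if $\pi_j<r^{-3}$. This is equivalent to the condition $\pi_j<K^{-3/7}$ of line 1. Indeed, the thresholds agree if $b\ge K^{3/7}$, and otherwise no arm satisfies either condition.

**Line 1.** This line opens nothing if $b<K^{3/7}$. Otherwise the arms it opens have total price at most $K/r^3=r^4\le rb$.

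**The comparison sets.** Let $O_0,O_1,O_2$ be the sets of non-target members of $D_t$ for $t=2^{-k}$, $2^{-k}/r$ and $2^{-k}/r^3$, respectively. Then
$$\pi(O_0)\le b,\qquad\pi(O_1)\le b/r^2,\qquad\pi(O_2)\le b/r^6.$$
Define
$$Z=\{j\in O_0:\pi_j>\min(1/r,\varepsilon)\}\ \cup\ \{j\in O_1:\pi_j\ge r^{-3}\}\ \cup\ O_2.$$
Since prices are at least $1/b$, we have $|O_2|\le\min\{K,b^2/r^6\}$. If $r^3=b$, this is at most $1$. If $r^7=K$, it is at most the geometric mean $\sqrt K\,b/r^3=\sqrt r\,b$. In both cases $|O_2|\le rb$. Therefore
$$\sum_{j\in Z}\max\{\pi_j,1\}\le(r+1/\varepsilon)b+rb+(b+rb)\le(4r+1/\varepsilon)b.\tag{1}$$

**Claim.** *Suppose that $u$ has no usable neighbor in $O_0$ at the start of a descent. Then either Explore halts during the descent, or $W=N_{v_0}\cup N_{v_1}\cup N_{v_2}$ meets $Z$.*

*Proof.* Suppose that Explore does not halt. Then all arms of $W$ become known, so none is a target. By line 1, every very cheap arm known at the start of the descent has been opened, so all its neighbors are known. Hence every very cheap neighbor of an arm in $U$ is itself in $U$.

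Since $\pi_u\le1$, the arm $u$ has a neighbor $j\in O_0$. If $j\in Z$, we are done. Otherwise $\pi_j\le1/r$ and $w_j\le\pi_j\le\varepsilon$. As $j$ was not usable, it lies in $U$. Thus $\pi_{v_1}\le1/r$.

It follows that $v_1$ has a neighbor $z\in O_1$. If $z\in Z$, we are done. Otherwise $z$ is very cheap and adjacent to $v_1\in U$, so $z\in U$. Then $\pi_{v_2}<r^{-3}$, and $v_2$ has a neighbor in $O_2\subseteq Z$. ∎

**The weights stay small.** Let $\lambda=1+\ln(K^24^S)$. Call a level-$k$ step *light* if, at its start, $p(N_v)\le\lambda$ for every unknown arm $v$.

Fix $v$. List in order the selection trials that level-$k$ boosts make for arms of $N_v$, and let $q_{(1)},q_{(2)},\dots$ be their increments. Since $(1-\min\{1,q\})e^q\le1$, the process
$$\exp\Big(\sum_{m\le n}q_{(m)}\Big)\,\mathbf 1\{\text{the first }n\text{ trials fail}\}$$
is a nonnegative supermartingale starting at $1$.

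If $v$ is unknown at the start of a step, all earlier trials have failed, because opening a neighbor of $v$ makes $v$ known. Initially $p(N_v)\le1$. By the maximal inequality and a union bound over $v$, the probability that some step is not light is at most $Ke^{1-\lambda}=1/(K4^S)$.

The total level-$k$ charge is always at most $K4^S$. Steps from the first non-light one onwards therefore contribute at most $1$ in expectation. Let $n$ be the number of level-$k$ steps before the first non-light one, or the number of all such steps if all are light.

**Price of a light step.** Boost$(W,\rho,k)$ opens arms of expected total price at most $\sum_{j\in W}\pi_jq_j\le\rho\,p(W)$. For the first kind of step, this is at most $\kappa\lambda$.

In a descent, $\pi_{v_2}\le\pi_{v_1}\le\pi_{v_0}\le1$, because $v_{m-1}\in N_{v_{m-1}}\cap U$. Also $p(W)\le3\lambda$, because all three arms lie in $U$. The conditional expected level-$k$ charge for a light step is thus at most
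$$2^k\big(\kappa\lambda+\kappa(3+3\lambda)\big)\le7\cdot2^k\kappa\lambda.\tag{2}$$

**Progress of a light step.** Consider the nondecreasing potential
$$\Phi=\sum_{j\in O_0}\pi_j\ln(Kp_j)+\sum_{j\in Z}\max\{\pi_j,1\}\ln(Kp_j),$$
which starts at $0$. A light step changes only weights that are at most $\lambda$, and at most doubles them. By (1), after the first $n$ steps
$$\Phi\le\bar\Phi:=(5r+1/\varepsilon)\,b\ln(2\lambda K).$$

We use $\ln(1+y)\ge y/2$ on $[0,1]$, together with $\kappa\le1/2$ and $\kappa\le\pi_j$. There are two cases.

- Suppose that $u$ has a usable neighbor $j\in O_0$. With probability at least $1/2$, the step increases $\Phi$ by at least $\pi_j\ln(1+\kappa/\pi_j)\ge\kappa/2$.
- Otherwise the Claim applies. With probability $\kappa$, the step either halts Explore or multiplies $p_j$ by $1+1/\max\{\pi_j,1\}$ for some $j\in Z$. The latter increases $\Phi$ by at least $1/2$.

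In both cases, $\Phi+\mathbf 1\{\text{Explore has halted}\}$ increases by at least $\kappa/4$ in conditional expectation. Summing over steps gives $\kappa\,\mathbb E[n]\le4(\bar\Phi+1)$.

By (2), the expected level-$k$ charge is at most
$$2^k\big(rb+28\lambda(\bar\Phi+1)\big)+1=O\big((S+\log K)^2(r\beta+\beta/\varepsilon)\big).$$
Finally, $r\beta\le\psi(K,\beta)$. Summing over the $S$ levels proves the proposition. ∎

### A.2 Proof of Lemma 5.3

**Levels.** Let $L=\lceil100\ln(Kg)\rceil$. We may draw in advance, for each arm, the sequence of its successive observations during this call. Let $\hat\mu_{i,k}$ be the mean of the first $4^kL$ observations of arm $i$. Define $\ell(i)$ as the least $k\in\{0,\dots,S-1\}$ with $\theta-\hat\mu_{i,k}>2^{-k}$, or as $S$ if there is none.

We implement the query $(j,k)$ by $4^kL$ plays of $j$, and the mapping of $j$ by one play. Information beyond what the game reveals is ignored. Conditionally on the observation sequences, this is the game of Section 5 with fixed levels.

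**The procedure.** Put $\beta=42(1+\ln K)g$. In the uninformed setting, take
$$\varepsilon=\min\big\{1,\max\{1/g,\sqrt{g/K}\}\big\}.$$
Then both $g/\varepsilon$ and the total mapping cost are at most $\Psi(g)$:

- If $g^3\le K$, then $\varepsilon=1/g$. No arm is ever usable, and $g/\varepsilon=g^2\le\sqrt{Kg}$.
- If $g\le K<g^3$, mapping costs at most $K\varepsilon=g/\varepsilon=\sqrt{Kg}\le g^2$.
- If $K<g$, then $\varepsilon=1$ and both quantities are at most $g$.

In the informed setting, $g/\varepsilon=g\le\Psi(g)$ and there is no mapping. Moreover, $\psi(K,\beta)\le(\beta/g)^{4/3}\psi(K,g)$. By Proposition 5.2, the expected charge on $\beta$-coverable levels is therefore at most $B=C\,\Psi(g)\ln^5(Kg)$, for a universal constant $C$.

Search makes up to $L$ attempts at Explore, each from scratch, with the same levels and fresh internal randomness. An attempt is abandoned just before its charge would exceed $2B$. Search returns the output of the first attempt that finishes, if any. Each attempt takes at most $KL4^S/3+K\le KLg^2$ rounds, which gives the bound on the duration.

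**Parts (a) and (b).** Let $\mathcal E$ be the event that $|\hat\mu_{i,k}-\mu_i|\le2^{-k-1}$ for all $i$ and all $k<S$. Its complement has probability at most $2KSe^{-L/8}$. On $\mathcal E$,
$$\theta-\mu_i\le3w_i\ \text{ for all }i,\qquad\theta-\mu_i>w_i/2\ \text{ for all non-targets }i.\tag{3}$$
The first inequality comes from the comparison at level $\ell(i)-1$, or from $\theta\le3$ when $\ell(i)=0$. The second comes from the comparison at level $\ell(i)$.

This gives (b). It also gives $\Delta_i\le3w_i$, so the regret is at most $3L$ times the total charge. That is at most $6L^2B$, which proves (a).

**Parts (c) and (d).** Assume $\mathcal E$.

- Under the hypotheses of (c), every non-target has $w_i\ge2\delta$. By (3), it satisfies $\Delta_i>w_i/2-\delta/2\ge w_i/4$. In particular, $i^*$ is a target.
- Under the hypotheses of (d), inequality (3) shows that there is no target. It also gives $w_i<2(\Delta_i+\eta)\le4\Delta_i$ for $i\ne i^*$.

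In either case, an attempt that finishes has the required output. We now check that the levels are $\beta$-coverable.

Fix $t$. If no non-target has $w_i\le t$, take $D_t=\emptyset$. Otherwise let $x^*$ solve (LP). Since $\Delta_i\le3w_i$, the vector $9t^2x^*$ fractionally dominates $\{i\ne i^*:w_i\le t\}$. Give cost $0$ to the targets and to $i^*$, and cost $w_j\le4\Delta_j$ to every other arm. The fractional cost is at most $36t^2c^*$.

A weighted set cover problem on at most $K$ elements has an integral solution costing at most $1+\ln K$ times any fractional solution (Chvátal, 1979). Let $D_t$ be such a solution together with $i^*$.

In case (c), $i^*$ is a target and does not count in Definition 5.1. In case (d), inequality (3) gives $t\ge\eta/3>\delta$, so $w_{i^*}<2\eta\le6t\le6gt^2$. The sum in Definition 5.1 is therefore at most
$$\big(36(1+\ln K)c^*+6g\big)t^2\le\beta t^2.$$

By Markov's inequality, each attempt finishes with conditional probability at least $1/2$. The total failure probability is at most $2KSe^{-L/8}+2^{-L}\le(Kg)^{-10}$. ∎

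### A.3 Proof of Theorem 4.3

In epoch $S=1,2,\dots$, call Search$(\mu^*,S,2^S)$. If it returns no arm, start the next epoch. Otherwise play the returned arm repeatedly, obtaining fresh rewards $X_1,X_2,\dots$. End the epoch at the first $n$ for which
$$\sum_{m\le n}(\mu^*-X_m)>\sqrt{2n\ln(64n^2)}.$$

For the optimal arm, this ever happens with probability at most $\sum_n1/(64n^2)<1/32$.

For an arm of gap $\Delta>0$, the threshold is at most $n\Delta/2$ once $n\ge C'\Delta^{-2}\ln(2/\Delta)$, for a universal $C'$. The test survives such an $n$ with probability at most $e^{-n\Delta^2/8}$. Its expected regret is therefore $O(\Delta^{-1}\log(2/\Delta))=O(H\log(2H))$.

The failure event of Lemma 5.3 contributes $O(1)$, by the bound on the duration. Conditionally on being reached, epoch $S$ thus has expected regret
$$O\big(\Psi(2^S)\log^7(K2^S)+H\log(2H)\big).\tag{4}$$

Let $S_0=\lceil\log_2(4H)\rceil$. For $S\ge S_0$, we have $c^*\le2^S$ and $3\cdot2^{-S}<\Delta_{\min}$. By parts (b) and (c), such an epoch returns $i^*$ and never ends with conditional probability at least $15/16$. So epoch $S_0+m$ is reached with probability at most $16^{-m}$.

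Since $\sqrt2\,\Psi(g)\le\Psi(2g)\le4\Psi(g)$ and $\Psi(H)\ge H$, summing (4) with these probabilities gives $O(\Psi(H)\log^7(KH))$. ∎

### A.4 Proof of Theorem 4.4

Let $S_1=\lceil\log_2(42h)\rceil$ and $g=2^{S_1}$. Then $c^*\le g$ and $42h\le g<84h$.

**Estimating the gaps.** Start with $\theta=1$. For each $S=1,\dots,S_1$, call Search$(\theta,S,g)$ up to twelve times. Move to the next $S$ as soon as an arm is returned. After each call that returns no arm, decrease $\theta$ by $2^{-S-1}$. At the end, call Search$(\theta+4/g,S_1,g)$.

Suppose that every call satisfies the conclusions of Lemma 5.3. By (c), $\theta$ is decreased only when $\theta-\mu^*>2^{-S-1}$. Hence $\theta\ge\mu^*$ throughout.

We show by induction that $\theta-\mu^*\le6\cdot2^{-S}$ when stage $S$ begins. This holds for $S=1$. If it holds for $S$, then after eleven decreases (c) applies, so one of the twelve calls returns an arm. At that point (b) gives $\theta-\mu^*\le3\cdot2^{-S}$, which is the bound for $S+1$.

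The last call therefore has $4/g\le\eta\le7/g\le\Delta_{\min}/6$. By (d), it returns $w$ with
$$w_{i^*}<\Delta_{\min}/3,\qquad\Delta_i/3\le w_i\le4\Delta_i\quad(i\ne i^*).\tag{5}$$

A union bound over the first call to fail shows that all of this holds except with probability $(12S_1+1)(Kg)^{-10}\le(Kg)^{-8}$. By (a) and the bound on the duration, these calls have expected regret $O(\psi(K,h)\log^8(Kh))$.

**Verification.** If the last call returns no vector, use the fallback described below. Otherwise let $\hat\imath$ minimize $w$. Let $x\in[0,g^2]^K$ minimize $\sum_{j\ne\hat\imath}w_jx_j$ subject to
$$x_{\hat\imath}=g^2,\qquad\sum_{j\in N_i}x_j\ge w_i^{-2}\quad\forall i.$$
This is feasible because $w_i\ge1/g$. Under (5), we have $\hat\imath=i^*$, and taking $x_j=\min\{9x_j^*,g^2\}$ for $j\ne i^*$ is feasible. The optimal value is then at most $36c^*$, so $\langle x,\Delta\rangle\le108c^*$.

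Let $L'=\lceil16000\ln(KgT)\rceil$. Round each $L'x_j$ to an adjacent integer, independently and without bias, and play $j$ that many times. Let $\tilde\mu_i$ be the mean of the first $\lceil L'/(2w_i^2)\rceil$ new observations of $i$.

By Chernoff and Gaussian tail bounds, every arm has this many observations and satisfies $|\tilde\mu_i-\mu_i|\le w_i/20$, except with probability
$$K\big(e^{-L'/8}+2e^{-L'/1600}\big)\le(KgT)^{-8}.\tag{6}$$

If all arms have enough observations and $\tilde\mu_{\hat\imath}-\tilde\mu_i>w_i/10$ for every $i\ne\hat\imath$, play $\hat\imath$ until the end. Otherwise fall back on UCB, whose regret is $O(\sum_{i\ne i^*}\log T/\Delta_i)=O(Kh\log T)$ (Lattimore and Szepesvári, 2020, Theorem 7.1).

Outside the event bounded in (6), an accepted arm is optimal, because $w_{\hat\imath}\le w_i$. Outside that event, (5) also forces acceptance, because $w_i/4-w_i/10>w_i/10$. The remaining expected regret is therefore at most
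$$108c^*L'+(Kg)^{-8}Kg^2L'+(KgT)^{-8}T+2(Kg)^{-8}\,O(Kh\log T).$$
The four terms account for verification under (5), verification without (5), a wrong acceptance, and the fallback. Their sum is $O((c^*+1/h)\log(KhT))$. Since $c^*+1/h\le2\psi(K,h)$, the theorem follows. ∎

## Appendix B. Regret lower bound proofs

### B.1 Proof of Lemma 6.1

Put $a=r^4$, $M=r^3$, $n=1/(128\Delta^2)\ge1$ and $B=\Delta na/16$. Let $\sigma=(\sigma_s)_{s\in[a]}$ be the uniformly random leaders. We consider three kinds of joint law for $\sigma$ and the history.

- Under $P_s$, block $s$ is special.
- Under $Q$, every leader has mean $1-\Delta/r$.
- $Q_s$ is the same as $Q$, except that $\sigma_s$ has mean $1-\Delta$, like the rest of its block.

Under $Q_s$, the position $\sigma_s$ is independent of the history.

Let $e_s(t)$ be the number of plays in block $s$ up to time $t$, plus $1/M$ times the number of plays of its monitors. This equals the average number of observations of an arm of block $s$. Let $\tau_s$ be the first time at which $e_s\ge n$. Then $e_s(\tau_s\wedge T)\le n+1\le2n$.

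**Information.** Let $\mathcal F_s$ be generated by $\sigma$ and the history up to $\tau_s\wedge T$. By the chain rule, changing one mean by $d$ produces a KL divergence equal to $d^2/2$ times the expected number of observations of that arm.

Both $P_s$ and $Q$ differ from $Q_s$ only in the mean of $\sigma_s$, and by at most $\Delta$. Averaging over $\sigma_s$ shows that, on $\mathcal F_s$,
$$\max\{\mathrm{KL}(Q_s\|P_s),\mathrm{KL}(Q_s\|Q)\}\le\frac{\Delta^2}{2}\,\mathbb E_{Q_s}[e_s(\tau_s\wedge T)]\le\frac1{128}.$$
By Pinsker's inequality, both laws are within total variation $1/16$ of $Q_s$ on $\mathcal F_s$.

**Cost.** Let $Y(t)$ be $\Delta$ times the number of plays of non-leader block arms up to time $t$, plus $\Delta/M$ times the number of plays of monitors. Under every $P_s$, the regret is at least $Y(T)$. Define two events in $\mathcal F_s$:
$$E_s=\{\tau_s\le T,\ Y(\tau_s)\le B\},\qquad J_s=\{\sigma_s\text{ is played at least }n/2\text{ times by time }\tau_s\wedge T\}.$$

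Under $Q_s$, the expected number of these plays of $\sigma_s$ is at most $2n/M$. Hence $Q_s(J_s)\le4/M$, and $P_s(J_s)\le4/27+1/16$.

On $E_s\setminus J_s$, block $s$ and its monitors contribute at least $\Delta n/2$ to $Y(\tau_s)$. Consider the largest $\tau_s$ among the indices for which $E_s\setminus J_s$ occurs. At that time $Y\le B$, so there are at most $2B/(\Delta n)=a/8$ such indices. Therefore $\frac1a\sum_sQ(E_s\setminus J_s)\le1/8$.

Since $P_s$ and $Q$ are within total variation $1/8$ on $\mathcal F_s$,
$$\frac1a\sum_sP_s(E_s)\le\frac4{27}+\frac1{16}+\frac18+\frac18<\frac12.$$

Under $P_s$, the regret is at least $B$ whenever $E_s$ fails. This is clear if $\tau_s\le T$. If $\tau_s>T$, the optimal arm is played fewer than $n$ times, so the regret is at least $(T-n)\Delta/M\ge B$. The average regret is thus at least $B/2=2^{-12}r^4/\Delta$. ∎

### B.2 Proof of Theorem 4.1

Let $r=\lfloor\min\{(K/2)^{1/7},(h/48)^{1/3}\}\rfloor$.

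If $r\ge3$, use the construction of Section 6 with $\Delta=4r^3/h\le1/12$. Then $H\le h$ and $r^7/\Delta^2=rh^2/16\le h^3$. Lemma 6.1 gives average regret at least $2^{-14}rh=\Omega(\psi(K,h))$, over instances related by automorphisms.

If $r\le2$, then $\psi(K,h)=O(h)$. Take the complete graph, with one arm better than all others by $1/h$. Then $c^*=0$ and $H=h$. Compare the instances in which arm $1$ or arm $2$ is optimal.

Before any round $t\le\lceil h^2/4\rceil$, the KL divergence between the two histories is $(t-1)/h^2\le1/4$. By Pinsker's inequality, the two probabilities of a suboptimal play in that round sum to at least $1/2$. One of the instances therefore has regret at least $h/16$. ∎

### B.3 Proof of Lemma 6.2

Let $P_s$ be the joint law of $\sigma$ and the history when leaf $s$ is optimal. Let $Q$ be the law when all leaves have mean $0$. Let $\tau_s$ be the first round in which leaf $s$ or $\sigma_s$ is played. No reward of leaf $s$ is seen earlier, so $\sigma$ and the plays up to $\tau_s\wedge T$ have the same law under $P_s$ and $Q$.

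Let $Y(t)$ be the number of leaf plays up to time $t$, plus $1/M$ times the number of clique plays. Put
$$E_s=\{\tau_s\le T,\ Y(\tau_s)\le a/8\}.$$
Let $J_s$ be the event that $\tau_s\le T$, that $\sigma_s$ is played in round $\tau_s$, and that this is among the first $\lfloor M/4\rfloor$ plays in group $s$.

Couple the run under $Q$ with the run in which the edge between leaf $s$ and $\sigma_s$ is deleted. The two runs select the same arms up to and including round $\tau_s$, and the second is independent of $\sigma_s$. Hence $Q(J_s)\le1/4$.

On $E_s\setminus J_s$, leaf $s$ and group $s$ contribute at least $1/4$ to $Y(\tau_s)$. As in B.1, at most $a/2$ of these events can occur together. Therefore
$$\frac1a\sum_sP_s(E_s)=\frac1a\sum_sQ(E_s)\le\frac34.$$

Suppose that $E_s$ fails under $P_s$. If $\tau_s>T$, the regret is at least $T/M\ge a$. Otherwise it is at least $Y(\tau_s)-1>a/8-1\ge a/16$. The average regret is thus at least $a/64$. ∎

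### B.4 Proof of Theorem 4.2

Put $F=\min\{h^2,\sqrt{Kh}\}$. Theorem 4.1 also applies to uninformed algorithms, so we may assume that $F>576\,\psi(K,h)\ge576h$. In particular, $3\le h\le K$.

Take
$$M=\big\lfloor\min\{h/3,\sqrt{K/h}\}\big\rfloor\ge1,\qquad a=M\lfloor h/3\rfloor.$$
Then $a\ge F/36\ge16$. The construction needs $a(M+1)\le2M^2h/3\le K$ vertices, and we put the remaining vertices in the clique. Also $H\le2M+a/M\le h$ and $aM\le h^3$.

All choices of the attachments and the optimal leaf give isomorphic instances. By Lemma 6.2, one of them has regret at least $a/64=\Omega(F)=\Omega(\psi_{\rm u}(K,h))$. ∎
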